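# On the Anonymity of Gossiping without Expansion: Connectivity Thresholds and Fractional Independent Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych (DISC 2023) showed that no gossip protocol is differentially private against $f$ well-placed curious nodes when the vertex connectivity $\kappa$ is at most $f$, and they proved guarantees on expanders. We ask what connectivity alone provides, and obtain guarantees that do not depend on the number $n$ of nodes.

First, every graph with $\kappa\ge 2f+1$ and maximum degree $\Delta$ has an $\varepsilon$-differentially private protocol with $\varepsilon=O(f\log\Delta)$. Its nodes know the graph and use unencrypted headers. The connectivity requirement is nearly exact: for $f\ge3$, there are graphs with $\kappa=\Delta=2f-2$ on which every protocol has $\varepsilon\ge\frac12\ln n-O(\log f)$.

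Second, every $\kappa$-connected graph, whatever its degrees, has a random rooted spanning tree in which any given node is interior to the root path of any other with probability $O(\log^2\kappa/\kappa)$. This proves the fractional relaxation of the Itai–Zehavi conjecture on independent spanning trees up to a factor $O(\log^2\kappa)$, where the previous general bound lost a factor $\log n$. If such a tree is shared in advance and the curious nodes are chosen independently of it, a protocol with no headers is $(0,\delta)$-differentially private with $\delta=O(f\log^2\kappa/\kappa)$. In the worst case, this is optimal up to the logarithmic factor.

## 1 Introduction

In a gossip protocol, one node starts with a message and the network relays it until everybody has it. Some nodes may be *curious*: they follow the protocol, but pool what they see in order to find the source. Bellet, Guerraoui and Hendrikx [1] measured the protection of the source with differential privacy (DP) on complete graphs. Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [10] extended this framework to general graphs.

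The two main results of [10] concern different properties of the graph. The negative one concerns *connectivity*: $f$ curious nodes that occupy a vertex cut make the privacy loss $\varepsilon$ infinite. The positive one requires *expansion*, because it relies on a random walk that mixes before it is observed. Many well-connected networks, such as thick rings and meshes, are far from being expanders. Even on expanders of bounded degree, the bound of [10] grows like $\log n$. This suggests the following question.

> *Does vertex connectivity alone provide source anonymity that does not deteriorate as the network grows? If so, how much connectivity is needed?*

Independence of $n$ has a concrete meaning. Under a uniform prior, an adversary finds the source of an $\varepsilon$-DP protocol with probability at most $e^\varepsilon/(n-f)$ [10]. A bounded $\varepsilon$ therefore keeps every attack within a constant factor of blind guessing.

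### 1.1 Main results

We use the worst-case adversary of [10]. It places $f$ passive nodes with full knowledge of the graph and the protocol. It does not know the starting time, or the protocol's random choices when it places them.

**Privacy limits.** Excluding curious cuts is not enough. For $f\ge3$, there are $(2f-2)$-regular, $(2f-2)$-connected graphs on which every protocol has $\varepsilon\ge\frac12\ln n-\ln(6f)$ (Theorem 3). Degrees matter too. For $\Delta\ge4\kappa^2$, some $\kappa$-connected graphs of maximum degree at most $\Delta$ force $\varepsilon\ge\frac f2\ln\Delta$ (Theorem 4).

**Privacy guarantees.** Every $(2f+1)$-connected graph of maximum degree $\Delta$ has a protocol with $\varepsilon\le21f\ln\Delta$ (Theorem 6). Nodes know the graph and use private coins, and curious nodes may read every header they handle. For $f\ge3$, the connectivity needed for size-independent anonymity on bounded-degree graphs is thus $2f-1$, $2f$ or $2f+1$.

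**Arbitrary degrees.** Every $\kappa$-connected graph has, for every root, a random spanning tree in which each node is interior to the root path of each other node with probability $O(\log^2\kappa/\kappa)$ (Theorem 8). The bound depends on neither $n$ nor $\Delta$. With this tree shared in advance, forwarding the bare gossip up and then down the tree is $(0,\delta)$-DP with $\delta=O(f\log^2\kappa/\kappa)$ (Corollary 9). Some $\kappa$-connected graphs force $\delta\ge f/\kappa-o_n(1)$ for every fixed $\varepsilon$ (Proposition 2).

### 1.2 Technical challenges & proof techniques

The usual way to exploit vertex connectivity is to sample nodes and take a union bound over the graph. This costs a factor $\log n$, since in a large graph the sample fails somewhere. We let it fail, and bound the expected weight of the nodes needed to repair it. The minimax theorem then turns this average bound into a guarantee for every position of the adversary.

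**Step I: hiding and replaying.** At connectivity $2f+1$, we construct a random connected set that surrounds any given $f$ nodes without touching them, with probability $\Delta^{-O(f)}$. The nodes of this set can then reproduce exactly the traffic that another source would have caused.

**Step II: decomposing into tough blocks.** With unbounded degrees, a few nodes can separate a huge number of components, and repairs become expensive. We show that this cannot happen in a *minimal* highly connected subgraph. We then partition the graph into such subgraphs and single nodes, each attached to earlier ones in many places. Sampling handles each block, and an ordering argument keeps the losses from accumulating across blocks.

**Generality of the proof.** Theorem 8 is a statement about graphs, and it also applies to fault tolerance. The root can broadcast with $n-1$ messages so that, whichever $f$ other nodes have crashed beforehand, each surviving node is reached with probability $1-O(f\log^2\kappa/\kappa)$.

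### 1.3 Related work

**Anonymity of gossiping.** The guarantees of [1] require a complete graph, and those of [10] a regular expander. On dense near-Ramanujan graphs, [10] attains the optimal value $\ln f+O(1)$, which is better there than Theorem 6. Our bound applies without expansion, and it stays constant for fixed $f$ and $\Delta$. Huang, Jin and Dai [11] give lower bounds on general graphs for a different adversary, which overhears communications at random. Both of our protocols relay the gossip along a path before spreading it, as Dandelion does [3].

**Independent spanning trees.** Spanning trees with a common root are *independent* if the root paths of each node are internally disjoint. Zehavi and Itai [16] conjectured that every $\kappa$-connected graph has $\kappa$ such trees. This was proved for $\kappa\le4$ [13, 6, 16, 7], and [8] treats random and pseudorandom graphs.

For general graphs, Censor-Hillel, Ghaffari and Kuhn [5] construct a random connected dominating set that contains each node with probability $O(\log n/\kappa)$. This gives Theorem 8 with $\log n$ in place of $\log^2\kappa$. They also prove that the factor $\log n$ is unavoidable for connected dominating sets. Disjoint connected dominating sets yield $\Omega(\kappa/\log^2n)$ independent trees [4]. To our knowledge, the best previous probability bound free of $n$ was $1/4$, from four independent trees, and no such bound tending to zero with $\kappa$ was known. Our theorem is fractional and does not produce a family of exactly independent trees.

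**Borrowed tools.** Lemma 13 adapts the reliability argument of Lomonosov and Polesskii [14]. Lemma 15 follows the method of Penev, Thomassé and Trotignon [15] for isolating highly connected subgraphs, with a concave weight on the boundary. Lemma 16 uses the blocking-set sampling of Bodwin and Patel [2]. Joining a dominating set by short paths is classical [9]. Lemma 12 is Huck's argument for acyclic digraphs [12], applied to blocks. We prove each statement in the form we need.

## 2 Preliminaries

### 2.1 Graph theoretical terminology

Let $G=(V,E)$ be a finite simple graph with $n$ nodes. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ that have a neighbor in $S$. Let $\deg_S(v)$ be the number of neighbors of $v$ in $S$, and let $c(H)$ be the number of components of a graph $H$. For node weights $a$, write $a(S)=\sum_{v\in S}a(v)$.

A graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected when fewer than $\kappa$ are deleted. A set $D$ is a *connected dominating set* if $G[D]$ is connected and $D\cup N(D)=V$. In a rooted tree, the *root path* of $v$ is the path from $v$ to the root.

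We use two classical theorems.

- **Menger's theorem.** In a $\kappa$-connected graph, for $j\le\kappa$, any two sets of at least $j$ nodes each are joined by $j$ disjoint paths.
- **The minimax theorem.** In a finite zero-sum game, if a player can secure an expected payoff against each mixed strategy of the opponent, then one mixed strategy secures it against all of them.

### 2.2 Gossip protocols

Time proceeds in synchronous rounds. Initially only the source is active. An active node may send the gossip to any of its neighbors and to itself. The recipients of one round are the active nodes of the next. A protocol must inform every node with probability one.

In our lower bounds, a protocol is an arbitrary distribution over executions for each source, so any amount of hidden coordination is allowed. In our upper bounds, we give the rule that each node follows.

## 3 Mathematical framework for source anonymity

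The adversary fixes a set $F$ of $f\ge1$ curious nodes, independently of all random choices. Its *view* lists the sender, recipient and round of every communication with an endpoint in $F$. As in [10], it does not know when the dissemination began, so rounds are counted from its first observation. In our upper bounds, the view also includes the contents of these messages and the coins of the curious nodes.

Let $P_v$ be the law of the view when the source is $v\notin F$.

**Definition 1 (Differential privacy).** A protocol is *$(\varepsilon,\delta)$-DP* if, for every set $F$ of size $f$, all $u,v\notin F$ and every event $\sigma$,
$$P_v(\sigma)\le e^\varepsilon P_u(\sigma)+\delta .$$
It is *$\varepsilon$-DP* if this holds with $\delta=0$.

The case $\delta=0$ is the worst-case definition of [10]. The relaxation $\delta>0$ is the one used in [1].

## 4 Fundamental limits of source anonymity: lower bounds

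Complete proofs for this section are in Appendix A.

### 4.1 Warm-up

A source with $\kappa$ neighbors risks handing its first message to a curious node. If many possible sources share the same neighbors, they cannot all imitate one another. This is the first-contact argument of [1, 10], applied to a complete bipartite graph.

**Proposition 2.** *Let $f\le\kappa\le n/2$. Every $(\varepsilon,\delta)$-DP protocol on the $\kappa$-connected graph $K_{\kappa,n-\kappa}$ satisfies*
$$\delta\ge\frac f\kappa-\frac{e^\varepsilon}{n-\kappa}.$$

A guarantee free of $n$ must therefore either restrict the graph further, for instance through its degrees, or allow $\delta>0$. Sections 5 and 6 take these two routes.

### 4.2 Lower bounds on $\varepsilon$

**Theorem 3.** *Let $f\ge3$, $M\ge6$ and $n=M(f-1)$. There is a $(2f-2)$-regular, $(2f-2)$-connected graph with $n$ nodes on which every $\varepsilon$-DP protocol has*
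$$\varepsilon\ge\tfrac12\ln n-\ln(6f).$$

*Proof sketch.* Take a ring of $M$ layers of size $f-1$. The gossip advances along two fronts, which meet in only one place. With a full layer and one more node, the adversary can certify that they met at that layer. Privacy forces this event to have probability at least $e^{-2\varepsilon}/(2f)$ at almost every layer. ∎

**Theorem 4.** *Let $\kappa\ge2$ and $\Delta\ge2\kappa$. There are arbitrarily large $\kappa$-connected graphs of maximum degree at most $\Delta$ on which every $\varepsilon$-DP protocol has*
$$\varepsilon\ge f\ln(\Delta/\kappa-1).$$
*If $\Delta\ge4\kappa^2$, this is at least $\frac f2\ln\Delta$.*

*Proof sketch.* In a tree of cliques, the first node informed in a clique learns the direction of the source. The adversary collects $f$ such directions. ∎

## 5 Privacy guarantees: upper bound on $\varepsilon$

Complete proofs for this section are in Appendix B.

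### 5.1 Removable sets

We first show how to spread the gossip all around the curious nodes, unobserved, without knowing where they are.

**Lemma 5.** *Let $G$ be $(2f+1)$-connected with maximum degree $\Delta$. There is a distribution $\mu$ on sets $X\subsetneq V$ with $G-X$ connected such that, for every $F$ of size $f$ and every $A\subseteq V\setminus F$ with $|A|\le2$,*
$$\Pr_{X\sim\mu}\big[F\subseteq X\text{ and }X\cap(N(F)\cup A)=\emptyset\big]\ \ge\ \gamma:=\tfrac18\Delta^{-7f}.$$

The value $2f+1$ comes from comparing two exponents. Roughly speaking, deleting nodes at a small rate $q$ deletes all of $F$ with probability $q^f$. In a $\kappa$-connected graph, reconnecting what remains costs order $q^{\kappa/2}$ per node. The repairs are negligible once $\kappa>2f$.

### 5.2 The replay protocol

For each $X$ in the support of $\mu$, fix a spanning tree $T_X$ of $G$ that contains a spanning tree of $G-X$ and is rooted outside $X$. Let $\nu$ be the law of $T_X$ for $X\sim\mu$. Write $r(T)$ for the root of a tree $T$. All nodes are initially *idle*.

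**Tokens.** A token consists of the gossip and a rooted spanning tree $T$. An idle node other than $r(T)$ that receives one or more copies in a round sends one copy to its parent in the next round, and remains idle. If $r(T)$ is idle and receives a token, it becomes the *leader* in the next round.

**Source.** The source draws $T\sim\nu$ and acts as if it had just received the token.

**Leader.** A leader $z$ tosses a fair coin and independently draws $X\sim\mu$ and $T\sim\nu$. It puts each node of $V\setminus(X\cup\{r(T)\})$ into a set $\Lambda$ independently with probability $1/\Delta$.

The plan $(X,T,\Lambda)$ is *valid* if $z\notin X$ and, in addition, either $r(T)\notin X$ or some node of $\Lambda$ has all its proper ancestors in $X$. If the coin shows heads or the plan is invalid, $z$ floods the graph and the protocol ends. Otherwise, it runs a *replay* in two stages.

1. *Briefing, $n$ rounds.* The plan and a countdown are sent along a spanning tree of $G-X$. All nodes outside $X$ become *briefed*, and stay active through messages to themselves.
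2. *Window, with rounds numbered $1,\dots,n$.* Each $y\in\Lambda$ of depth $h$ in $T$ sends a token carrying $T$ to its parent in round $n-h+1$. Briefed nodes discard the tokens they receive. Nodes of $X$ are idle and follow the usual rule.

After the window, $r(T)$ becomes the leader if it was briefed, and all other nodes are idle.

Throughout the window, a node of depth $h$ can send a token only in round $n-h+1$. A token can thus reach $r(T)$ only in round $n$, and validity ensures that one does if $r(T)\in X$. Hence every replay ends with exactly one leader, $r(T)$, which acts in round $n+1$.

**Theorem 6.** *Let $G$ be $(2f+1)$-connected with maximum degree $\Delta$, and suppose that the nodes know $G$. The replay protocol is $\varepsilon$-DP with*
$$\varepsilon=21f\ln\Delta ,$$
*even when curious nodes report message contents and their own coins. Its expected dissemination time is at most $4n$.*

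*Proof sketch.* With probability at least $\gamma$, the token of a source $u$ reaches its root unobserved. With probability $\Delta^{-O(f)}$, the next replay shows $F$ exactly the messages that the token of $v$ would have shown. Both executions then continue from the same leader, with no memory of the past. ∎

## 6 Privacy guarantees for arbitrary degrees: upper bound on $\delta$

Complete proofs for this section are in Appendix C.

### 6.1 Exposure of a random tree

If headers are allowed, a source can pick one of $\kappa$ disjoint paths to a root and write it in the message. The path meets $F$ before the root with probability at most $f/\kappa$. We now ask for nearly the same protection when the message is the bare gossip and each node has a single relay. The paths of all sources must then fit together into one tree.

**Definition 7 (Exposure).** The *exposure* of a random spanning tree rooted at $r$ is the maximum, over all nodes $v$ and $x$, of the probability that $x$ is an interior node of the root path of $v$.

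A uniform choice among $\kappa$ independent spanning trees has exposure at most $1/\kappa$. The existence of a random tree with this exposure is the fractional relaxation of the Itai–Zehavi conjecture. No smaller value is possible if some node of degree $\kappa$ is distinct from $r$ and not adjacent to it.

**Theorem 8.** *Let $k\ge5$ be an integer and let $G$ be $\kappa$-connected with $\kappa\ge10k\log_2k$. For every $r\in V$, there is a random spanning tree rooted at $r$ with exposure at most*
$$\eta=\frac{9\ln k+9}{k}.$$
*In particular, every $\kappa$-connected graph with $\kappa\ge2$ admits exposure $O(\log^2\kappa/\kappa)$ for every root.*

The *tree protocol* has a setup phase, run before any gossip exists. A root $r$ is drawn uniformly, a tree $T$ is drawn from Theorem 8, and each node learns its parent and children. A gossip then travels up to $r$, which sends it down the whole tree. A node recognizes the direction from the identity of the sender, so no header is needed. At most $2(n-1)$ messages are sent.

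**Corollary 9.** *Under the assumptions of Theorem 8, the tree protocol is $(0,\delta)$-DP with $\delta=2f\eta+f/n$. For the largest admissible $k$, this is $O(f\log^2\kappa/\kappa)$. The guarantee holds even if $T$ is revealed after $F$ has been chosen.*

*Proof.* Run the executions from $u$ and $v$ with the same tree. Except with probability $2f\eta+f/n$, both root paths avoid $F$. In that case the adversary sees only the downward phase, and the two views are equal. ∎

### 6.2 Proof sketch for Theorem 8

Call a graph *$k$-solid* if it is $k$-connected and deleting any nonempty set $S$ leaves at most $3k^2|S|$ components. The second condition is a weak form of toughness.

**Step I: decomposition.** We grow the graph outward from the root.

**Lemma 10.** *Under the assumptions of Theorem 8, the set $V\setminus(\{r\}\cup N(r))$ can be partitioned into blocks $B_1,\dots,B_m$, where each $B_i$ has $k$ distinct* outlets *in $N(r)\cup B_1\cup\dots\cup B_{i-1}$ and is of one of two types:*

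- *$B_i$ is a single node, adjacent to all its outlets;*
- *$G[B_i]$ is $k$-solid, and the outlets are matched by edges to $k$ distinct nodes of $B_i$.*

**Step II: crossing a block.** On solid graphs, the factor $\log n$ of [5] can be replaced by $\log k$.

**Lemma 11.** *For $k\ge5$, every $k$-solid graph has a random connected dominating set that contains each node with probability at most $(9\ln k+7)/k$.*

**Step III: moving between blocks.** Choosing outlets independently would fail, because one node may be an outlet of many successive blocks. We therefore coordinate the choices.

Suppose that the outlets of each block $B$ are numbered $o_1(B),\dots,o_k(B)$. For $v\in B$, write $o_j(v)=o_j(B)$. Let $C_j(v)$ consist of $o_j(v),o_j(o_j(v)),\dots$, up to and including the first node in $N(r)$.

**Lemma 12.** *The outlets can be numbered so that $C_1(v),\dots,C_k(v)$ are pairwise disjoint for every node $v$ in a block.*

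The tree uses the $J$-th outlet of every block, for a single uniform index $J$, and crosses each solid block through its dominating set.

## 7 Summary & future directions

The table collects the results. Each guarantee holds on all graphs in its row, and each limit on some of them.

| Graphs | Guarantee | Limit |
|---|---|---|
| $\kappa\le f$ | | $\varepsilon=\infty$ [10] |
| $\kappa=\Delta=2f-2$, $f\ge3$ | | $\varepsilon\ge\frac12\ln n-\ln(6f)$ |
| $\kappa\ge2f+1$, degree at most $\Delta$ | $\varepsilon\le21f\ln\Delta$ (known graph, headers) | $\varepsilon\ge\frac f2\ln\Delta$ if $\Delta\ge4\kappa^2$ |
| $\kappa>f$, any degrees | $\varepsilon=0$, $\delta=O(f\log^2\kappa/\kappa)$ (shared tree) | $\delta\ge f/\kappa-o_n(1)$ for fixed $\varepsilon$ |

Three questions remain. First, we do not know whether connectivity $2f-1$ or $2f$ suffices for a bounded $\varepsilon$. Lemma 5 fails at $2f$: in a long ring of layers of size $f$, its event can hold for only one layer at a time. Second, it is open whether the exposure can be reduced to $O(1/\kappa)$, and whether Lemma 10 helps to find exactly independent trees. Third, our distributions are obtained from the whole graph through the minimax theorem. We have not studied how to sample them efficiently or locally.

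## References

1. A. Bellet, R. Guerraoui, H. Hendrikx. Who started this rumor? Quantifying the natural differential privacy of gossip protocols. *DISC*, 2020.
2. G. Bodwin, S. Patel. A trivial yet optimal solution to vertex fault tolerant spanners. *PODC*, 2019.
3. S. Bojja Venkatakrishnan, G. Fanti, P. Viswanath. Dandelion: Redesigning the Bitcoin network for anonymity. *SIGMETRICS*, 2017.
4. K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms*, 2017.
5. K. Censor-Hillel, M. Ghaffari, F. Kuhn. A new perspective on vertex connectivity. *SODA*, 2014. arXiv:1304.4553.
6. J. Cheriyan, S. N. Maheshwari. Finding nonseparating induced cycles and independent spanning trees in 3-connected graphs. *J. Algorithms*, 1988.
7. S. Curran, O. Lee, X. Yu. Finding four independent trees. *SIAM J. Comput.*, 2006.
8. N. Draganić, K. Frankston, M. Krivelevich, A. Pokrovskiy, L. Yepremyan. On independent spanning trees in random and pseudorandom graphs. arXiv:2509.26401.
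9. P. Duchet, H. Meyniel. On Hadwiger's number and the stability number. *Ann. Discrete Math.*, 1982.
10. R. Guerraoui, A.-M. Kermarrec, A. Kucherenko, R. Pinot, S. Voitovych. On the inherent anonymity of gossiping. *DISC*, 2023. arXiv:2308.02477.
11. Y. Huang, R. Jin, H. Dai. Differential privacy and prediction uncertainty of gossip protocols in general networks. *GLOBECOM*, 2020.
12. A. Huck. Independent branchings in acyclic digraphs. *Discrete Math.*, 1999.
13. A. Itai, M. Rodeh. The multi-tree approach to reliability in distributed networks. *Inform. and Comput.*, 1988.
14. M. V. Lomonosov, V. P. Polesskii. Lower bound of network reliability. *Problems of Information Transmission*, 1972.
15. I. Penev, S. Thomassé, N. Trotignon. Isolating highly connected induced subgraphs. *SIAM J. Discrete Math.*, 2016. arXiv:1406.1671.
16. A. Zehavi, A. Itai. Three tree-paths. *J. Graph Theory*, 1989.

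## A Fundamental limits: proofs of Section 4

### A.1 Proof of Proposition 2

Let $U$ be the side of size $n-\kappa$, and let $F$ be a uniform $f$-subset of the other side. For $v\in U$, let $\sigma_v$ be the event that $v$ is the only sender in the first observed round. These events are disjoint.

When $v$ is the source, its first round of messages to other nodes meets $F$ with probability at least $f/\kappa$, and then $\sigma_v$ holds. Hence, for some fixed $F$ and any $u\in U$,
$$(n-\kappa)\frac f\kappa\le\sum_{v\in U}P_v(\sigma_v)\le\sum_{v\in U}\big(e^\varepsilon P_u(\sigma_v)+\delta\big)\le e^\varepsilon+(n-\kappa)\delta. \qquad ∎$$

### A.2 Proof of Theorem 3

Let $m=f-1$. Take independent sets $L_0,\dots,L_{M-1}$ of size $m$, and join cyclically consecutive ones completely. The graph is $2m$-regular. Deleting fewer than $2m$ nodes empties at most one layer, so the graph is $2m$-connected. Fix $u\in L_0$. For $1\le i\le M-1$, let $t_i$ be the first round in which $L_i$ receives a message.

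**(i) Privacy forces many events to be likely.** Fix $3\le i\le M-3$. For $s\in\{-1,1\}$, let $A_i^s$ be the event that $L_i$ receives a message from $L_{i+s}$ in round $t_i$. Choose $s=s_i$ with $P_u(A_i^s)\ge1/2$, and choose $v\in L_{i-s}$.

The event is visible to $F=L_i\cup\{x\}$ for any $x\in L_{i-2s}$, and this set contains neither $u$ nor $v$. Thus $P_v(A_i^s)\ge e^{-\varepsilon}/2$.

If $v$ is the source and $A_i^s$ holds, the gossip reached $L_{i+s}$ before round $t_i$ without entering $L_i$. It therefore passed through $L_{i-2s}$. By a union bound, there is a fixed $x_i\in L_{i-2s}$ such that the event
$$E_i=A_i^s\cap\{x_i\text{ receives a message before round }t_i\}$$
has probability at least $e^{-\varepsilon}/(2m)$ under source $v$. Privacy against $L_i\cup\{x_i\}$ gives
$$P_u(E_i)\ge\frac{e^{-2\varepsilon}}{2m}.$$

**(ii) Few of them occur together.** Consider an execution from $u$, and set $t_0=t_M=-\infty$. Every $1\le j\le M-1$ satisfies $\min(t_{j-1},t_{j+1})<t_j$. Hence, for some $j^*$, the sequence $(t_j)$ is strictly increasing on $[0,j^*]$ and non-increasing on $[j^*,M]$.

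The event $E_i$ implies $t_{i+s}<t_i$ and $t_{i-2s}<t_i$. For $s=1$ this forces $i\in\{j^*,j^*+1\}$, and for $s=-1$ it forces $i\in\{j^*-1,j^*\}$. So at most three of the events occur.

**(iii) Conclusion.** Summing over $i$ gives $(M-5)e^{-2\varepsilon}/(2m)\le3$. Since $M-5\ge M/6$, we obtain $e^{2\varepsilon}\ge n/(36m^2)$. ∎

### A.3 Proof of Theorem 4

Let $b=\Delta-\kappa$, and take a complete $b$-ary tree of any depth at least $f$. Replace each tree node $w$ by a clique $Q_w=\{w\}\times\{1,\dots,\kappa\}$. For each tree edge $ww'$ and each $j$, join $(w,j)$ to $(w',j)$.

The maximum degree is at most $\kappa+b=\Delta$. Deleting fewer than $\kappa$ nodes leaves one copy of the tree intact, and that copy dominates the graph. So the graph is $\kappa$-connected.

Let $w$ have depth $f$, and let $w_0,\dots,w_f=w$ be its path from the root. For $x=(x_0,\dots,x_{f-1})$ with $x_i\in Q_{w_i}$, let $E(w,x)$ be the following event: for each $i$, all messages that $x_i$ gets in its first round of reception come from $Q_{w_{i+1}}$. This event is visible to $F=\{x_0,\dots,x_{f-1}\}$.

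Choose $v_w\in Q_w$. When $v_w$ is the source, each $Q_{w_i}$ with $i<f$ is first reached from $Q_{w_{i+1}}$ only. So $E(w,x)$ holds for some $x$.

On the other hand, in any execution $E(w,x)$ holds for at most $\kappa^f$ pairs $(w,x)$. Indeed, there are $\kappa$ choices for $x_0$, which determines $w_1$, then $\kappa$ choices for $x_1$, which determines $w_2$, and so on.

For a fixed source $u$ in a clique of depth $f$, we get
$$b^f\le\sum_{w,x}P_{v_w}(E(w,x))\le e^\varepsilon\sum_{w,x}P_u(E(w,x))\le e^\varepsilon\kappa^f .$$
Finally, $\Delta\ge4\kappa^2$ implies $\Delta/\kappa-1\ge2\sqrt\Delta-1\ge\sqrt\Delta$. ∎

## B Privacy guarantees: proofs of Section 5

Throughout this appendix, $\kappa=2f+1$ and $G$ is $\kappa$-connected with maximum degree $\Delta$. In particular, $\Delta\ge2f+1\ge3$.

A family $\mathcal C$ is *scattered* if its members are nonempty connected sets of size at most $f$ that are pairwise disjoint and pairwise non-adjacent. Each member then has a nonempty neighborhood, which is disjoint from all members. For $\mathcal X\subseteq\mathcal C$, write $G-\mathcal X$ for the graph with all members of $\mathcal X$ deleted. *Restoring* a deleted member whose neighborhood meets $\rho$ components lowers the number of components by $\rho-1$.

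### B.1 Components after random deletions

**Lemma 13.** *Let $\mathcal C$ be scattered and $0<q\le1$. Put each $C\in\mathcal C$ into $\mathcal X$ independently with probability $q^{|C|}$. Then*
$$\mathbb E[c(G-\mathcal X)-1]\le q^{\kappa/2}f\Delta\,|\mathcal C| .$$

*Proof.* Start from $G-\mathcal C$, and restore each $C$ at an independent exponential time of rate $|C|$. Let $Y_s$ be the number of components at time $s$. Restoring one member lowers this number by at most $f\Delta$, so $Y_0-1\le f\Delta|\mathcal C|$.

Suppose that $Y_s\ge2$. For each member $C$ that is still deleted, let $\rho_C$ be the number of components adjacent to it. Given a component $Z$, let $Z^+$ be $Z$ together with the deleted members adjacent only to $Z$.

The set $N(Z^+)$ separates $Z^+$ from the other components, so it has at least $\kappa$ nodes. It lies within the deleted members that are adjacent to $Z$ and have $\rho_C\ge2$. Summing over $Z$ gives
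$$\sum_{C:\rho_C\ge2}|C|\rho_C\ge\kappa Y_s .$$
The expected rate at which $Y_s$ decreases is therefore $\sum_C|C|(\rho_C-1)\ge\kappa Y_s/2$.

It follows that $\frac{d}{ds}\mathbb E[Y_s-1]\le-\frac\kappa2\mathbb E[Y_s-1]$. At time $s=\ln(1/q)$, the family of deleted members has the law of $\mathcal X$. ∎

### B.2 Repairing the deletions

**Lemma 14.** *Let $\mathcal C$ be scattered and $q=(2f^2\Delta)^{-2}$. There is a random $\mathcal X\subseteq\mathcal C$ with $G-\mathcal X$ connected such that every $\mathcal F\subseteq\mathcal C$ with $\sum_{C\in\mathcal F}|C|\le f$ satisfies $\Pr[\mathcal F\subseteq\mathcal X]\ge q^f/2$.*

*Proof.* By the minimax theorem, it suffices to obtain this probability when $\mathcal F$ is drawn from a known distribution. Set $a(C)=\Pr[C\in\mathcal F]$, so that $\sum_Ca(C)\le f$. Draw $\mathcal X_0$ as in Lemma 13, independently of $\mathcal F$. Then $\Pr[\mathcal F\subseteq\mathcal X_0]\ge q^f$.

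Scan $\mathcal X_0$ in non-decreasing order of $a$, and restore a member whenever it is adjacent to at least two current components. Let $\mathcal R$ be the restored family and $\mathcal X=\mathcal X_0\setminus\mathcal R$. A skipped member stays adjacent to a single component, so restoring the skipped members would never change the number of components. In particular, $c(G-\mathcal X)=c(G)=1$.

Let $\mathcal C_t=\{C:a(C)>t\}$. For the same reason, once the members of weight at most $t$ have been scanned, there are exactly $c(G-(\mathcal X_0\cap\mathcal C_t))$ components. Each later restoration lowers this number. Lemma 13, applied to $\mathcal C_t$, gives
$$\mathbb E|\mathcal R\cap\mathcal C_t|\le q^{f+1/2}f\Delta\,|\mathcal C_t| .$$
Integrating over $t\ge0$,
$$\Pr[\mathcal F\cap\mathcal R\neq\emptyset]\le\mathbb E\sum_{C\in\mathcal R}a(C)\le q^{f+1/2}f^2\Delta=q^f/2 .$$
Subtracting this from $q^f$ proves the claim. ∎

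### B.3 Proof of Lemma 5

Put each node into $X_0$ independently with probability $1/\Delta$. The components of $G[X_0]$ of size at most $f$ form a scattered family $\mathcal C$. Draw $\mathcal X$ from Lemma 14, and let $X$ be the union of its members.

Since $|N(F)\cup A|\le(f+1)\Delta$, the event that $F\subseteq X_0$ and $X_0\cap(N(F)\cup A)=\emptyset$ has probability at least
$$\Delta^{-f}(1-1/\Delta)^{(f+1)\Delta}\ge\tfrac14(4\Delta)^{-f}.$$
On this event, $F$ is a union of members of $\mathcal C$. So $F\subseteq X$ with conditional probability at least $q^f/2$. The product of the two bounds is $\frac18(16f^4\Delta^3)^{-f}$, which is at least $\frac18\Delta^{-7f}$ because $2f\le\Delta$. ∎

### B.4 Proof of Theorem 6

Fix $F$ and $u,v\notin F$. Let $L_z$ be the law of the view in an execution that starts with leader $z$ and all other nodes idle.

**(i) The view under source $v$.** Suppose that $v$ draws the tree $T$. Number the rounds so that $r(T)$ acts as leader in round $n+1$. Each node of depth $h\ge1$ on the root path of $v$ then sends the token in round $n-h+1$.

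Let $W(T)$ list those of these transmissions that have an endpoint in $F$, with their rounds and contents. Given $T$, the view consists of $W(T)$, followed by the observations of a fresh execution led by $r(T)$ from round $n+1$. All rounds are then shifted to start at the first observation.

**(ii) A replay reproduces this view.** Let $z\notin F$ be a leader, and condition on the tree $T$ in its plan. Let $I$ be the set of nodes outside $F$ whose parent is in $F$, and let $I_v$ consist of those that lie on the root path of $v$. Then $I\subseteq N(F)$, $|I|\le f\Delta$ and $|I_v|\le f$. Put $A=\{z,r(T)\}\setminus F$.

Consider the event that

- the coin shows tails,
- $F\subseteq X$ and $X\cap(N(F)\cup A)=\emptyset$, and
- $\Lambda\cap I=I_v$.

By Lemma 5, for every $T$ its conditional probability is at least
$$\tfrac12\,\gamma\,\Delta^{-f}(1-1/\Delta)^{f\Delta}\ \ge\ \theta:=\tfrac12\gamma(4\Delta)^{-f}.$$

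On this event, the plan is valid. Indeed, $z\notin X$. If $r(T)\notin F$, then $r(T)\notin X$. If $r(T)\in F$, the last non-curious node on the root path of $v$ belongs to $\Lambda$, and all its proper ancestors are in $F\subseteq X$.

The briefing avoids $X$, so it is unobserved. All nodes of $N(F)$ are briefed, so tokens enter $F$ exactly from the nodes of $I_v$. Each such token follows the root path of $v$ until it reaches the root, or leaves $F$ and is discarded. The observed transmissions are therefore exactly $W(T)$, with the same rounds and contents. A fresh execution led by $r(T)$ then begins in round $n+1$.

The tree has law $\nu$ in both (i) and (ii). Hence $L_z(\sigma)\ge\theta P_v(\sigma)$ for every event $\sigma$ and every $z\notin F$.

**(iii) Conclusion.** The source $u$ draws $T_X$ with $X\sim\mu$. With probability at least $\gamma$, we have $F\subseteq X$ and $u\notin X$. Its token then travels inside $G-X$ to a non-curious leader, unobserved. Thus
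$$P_u(\sigma)\ge\gamma\theta P_v(\sigma),\qquad\text{where}\quad\frac1{\gamma\theta}=128\cdot4^f\Delta^{15f}\le\Delta^{21f}.$$

Each leader floods with probability at least $1/2$, so the expected number of replays is at most one. A replay takes $2n$ rounds. The initial token and the flood take at most $n$ rounds each. ∎

## C Arbitrary degrees: proofs of Section 6

### C.1 Extracting a highly connected block

**Lemma 15.** *Let $k\ge2$, and let $G$ be $\kappa$-connected with $\kappa\ge10k\log_2k$. Let $R\supseteq\{r\}\cup N(r)$, and suppose that $W=V\setminus R$ is nonempty. Then either some node of $W$ has $k$ neighbors in $R$, or some $Y\subseteq W$ induces a $k$-connected graph and has a matching of size $k$ to $R$.*

*Proof.* Assume that every node of $W$ has fewer than $k$ neighbors in $R$. Put $\alpha=1/\log_2k$ and $\beta=2k\log_2k$, so that $\kappa\ge4\beta+2k$. For $S\subseteq W$, define
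$$\varphi(d)=\min(d/k,1)^\alpha,\qquad\Phi(S)=\sum_{y\in W\setminus S}\varphi(\deg_S(y)).$$

Since $\Phi(W)=0$, there is an inclusion-minimal nonempty set $S\subseteq W$ with $\Phi(S)\le\beta$. Let $\partial=N(S)\cap W$. As $\varphi(1)=1/2$, we have $|\partial|\le2\beta$. Set
$$Y=S\cup\{y\in\partial:\deg_S(y)\ge k\}.$$

**(i) The matching.** Every node of $S$ has at least $\kappa-k-2\beta\ge2\beta+k$ neighbors in $S$. Thus $|S|$, $|N(r)|$ and $\kappa$ are all at least $|\partial|+k$. By Menger's theorem, there are $|\partial|+k$ disjoint paths from $S$ to $N(r)$. At least $k$ of them avoid $\partial$, and each of these contains an edge from $S$ to $R$.

**(ii) Connectivity.** We have $|Y|>k$. Suppose that $Y$ is partitioned into $K,A,B$, where $|K|<k$, the sets $A$ and $B$ are nonempty, and no edge joins $A$ to $B$.

Every node of $Y\setminus S$ has a neighbor in $S\setminus K$. Hence $S_A=S\cap A$ and $S_B=S\cap B$ are both nonempty, and both are proper subsets of $S$. We bound the contribution of each $y\in W$ to $\Phi(S_A)+\Phi(S_B)$.

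- If $y\in K$, it contributes at most $2$.
- If $y\in S\setminus K$, it contributes $0$.
- If $y\in Y\setminus(S\cup K)$, it has neighbors in only one of $S_A$ and $S_B$. It contributes at most $1=\varphi(\deg_S(y))$.
- If $y\notin Y$, then $\deg_{S_A}(y)+\deg_{S_B}(y)\le\deg_S(y)<k$. By concavity, it contributes at most $2^{1-\alpha}\varphi(\deg_S(y))$.

So $\Phi(S_A)+\Phi(S_B)\le2k+2^{1-\alpha}\beta$. Since $2^{-\alpha}\le1-\alpha/2$ for $0\le\alpha\le1$, one of the two terms is at most $k+\beta-\alpha\beta/2=\beta$. This contradicts the minimality of $S$. ∎

### C.2 Minimal blocks are solid

**Lemma 16.** *Let $k\ge2$, and mark $k$ nodes of a $k$-connected graph. Let $H$ be an inclusion-minimal $k$-connected induced subgraph containing the marked nodes. Then $H$ is $k$-solid.*

*Proof.* It suffices to consider a set $S$ with $c(H-S)\ge2$, so that $|S|\ge k$. Let $\mathcal Z$ be the set of components of $H-S$ that contain no marked node.

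For $Z\in\mathcal Z$, the graph $H-Z$ has more than $k$ nodes. By minimality, there is a set $K_Z$ of at most $k-1$ of its nodes such that $H-Z-K_Z$ is disconnected. As $H-K_Z$ is connected, each component of $H-Z-K_Z$ contains a neighbor of $Z$. Choose two such neighbors $s_Z,s'_Z\in S$ in different components.

Call the nodes of $S$ and the components of $H-S$ *items*. Sample each item independently with probability $1/k$. Say that $Z\in\mathcal Z$ is *kept* if $Z$, $s_Z$ and $s'_Z$ are sampled and no item meeting $K_Z$ is sampled. This has probability at least
$$k^{-3}(1-1/k)^{k-1}\ge\frac1{ek^3}.$$

Form a multigraph on the sampled nodes of $S$, with an edge $s_Zs'_Z$ for each kept $Z$. It is a forest. Indeed, a cycle through the edge of $Z$ would give a path in $H$ from $s_Z$ to $s'_Z$ using only sampled items other than $Z$. That path would avoid $Z\cup K_Z$, which is impossible.

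Taking expectations gives $|\mathcal Z|/(ek^3)\le|S|/k$. Therefore
$$c(H-S)\le k+ek^2|S|\le(1+ek^2)|S|\le3k^2|S|. \qquad ∎$$

**Proof of Lemma 10.** Start with $R=\{r\}\cup N(r)$, and apply Lemma 15 while $R\ne V$. In its first case, take the single node as the next block, with $k$ of its neighbors in $R$ as outlets. In its second case, mark the $k$ matched nodes of $Y$ and take the subgraph from Lemma 16, with the other ends of the matching as outlets. Then add the block to $R$. No outlet equals $r$, because no block meets $N(r)$. ∎

### C.3 Proof of Lemma 11

Let $H$ be $k$-solid with node set $U$. By the minimax theorem, it suffices to find, for any weights $a\ge0$, a connected dominating set of weight at most $\frac{9\ln k+7}{k}\,a(U)$.

**(i) Domination.** Let $q=3\ln k/k\le1$, so that $(1-q)^k\le k^{-3}$. Put each node into $D_0$ independently with probability $q$. Let $D$ consist of $D_0$ and all nodes with no neighbor in $D_0$. Then $D$ is dominating, and it contains each node with probability at most $q+k^{-3}$.

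**(ii) The cost of connecting $D$.** For $t\ge0$, let
$$S_t=\{v:a(v)>t\},\qquad H_t=H[(U\setminus S_t)\cup D].$$
Form an auxiliary graph on $D$. Join two nodes if $H$ has a path between them with at most two interior nodes. The cost of this edge is the least $t$ for which such a path lies in $H_t$.

Represent each node of $H_t$ by itself if it is in $D$, and by a neighbor in $D$ otherwise. The representatives of adjacent nodes of $H_t$ are equal or are joined by an auxiliary edge of cost at most $t$. Hence the auxiliary edges of cost at most $t$ form exactly $c(H_t)$ components on $D$.

By Kruskal's algorithm, a minimum spanning tree of the auxiliary graph costs $\int_0^\infty(c(H_t)-1)\,dt$. Realizing an edge of cost $t$ adds at most two nodes to $D$, each of weight at most $t$. We obtain a connected dominating set $D'$ with
$$a(D')\le a(D)+2\int_0^\infty(c(H_t)-1)\,dt .$$

**(iii) Counting components.** A component of $H_t$ either contains a node of $D\cap S_t$, or is a component $Z$ of $H-S_t$ with $N(Z)\cap D_0=\emptyset$, where the neighborhood is taken in $H$.

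If $c(H-S_t)\le1$, this gives $c(H_t)-1\le|D\cap S_t|$. Otherwise, $H-S_t$ has at most $3k^2|S_t|$ components. Each has at least $k$ neighbors, which all miss $D_0$ with probability at most $k^{-3}$. In both cases,
$$\mathbb E[c(H_t)-1]\le(q+k^{-3}+3/k)\,|S_t| .$$

Since $\int_0^\infty|S_t|\,dt=a(U)$, we conclude that
$$\mathbb E\,a(D')\le(3q+3k^{-3}+6/k)\,a(U)\le\frac{9\ln k+7}{k}\,a(U). \qquad ∎$$

### C.4 Proof of Lemma 12

For $j=1,\dots,k$ in turn, we define $o_j$ together with a linear order $\prec_j$ on $V\setminus\{r\}$. Begin with any order on $N(r)$, and process $B_1,\dots,B_m$. When $B_i$ is reached, all its outlets are already ordered. Let $o_j(B_i)$ be the least of its outlets that have not yet been numbered. Insert the nodes of $B_i$ consecutively, immediately after this outlet.

For every node $v$ in a block and every $j'>j$, the construction gives
$$o_j(v)\prec_jv\prec_jo_{j'}(v).$$
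By induction along the two chains, all of $C_j(v)$ precedes $v$ in $\prec_j$, and all of $C_{j'}(v)$ follows $v$. The two sets are therefore disjoint. ∎

### C.5 Proof of Theorem 8

Take the blocks of Lemma 10, and number their outlets by Lemma 12. Draw $J$ uniformly from $\{1,\dots,k\}$. For each solid block $B$, draw a connected dominating set $D_B$ of $G[B]$ from Lemma 11. Let $T$ consist of

- all edges between $r$ and $N(r)$;
- in each solid block $B$, a spanning tree of $G[D_B]$, with every other node of $B$ attached to it as a leaf;
- for each block $B$, its edge to $o_J(B)$ given by Lemma 10.

Call the endpoint in $B$ of this last edge the *exit* of $B$. Each block is spanned by a tree and is joined to earlier nodes by one edge, so $T$ is a spanning tree.

Fix $v$ and $x$. If $v\in\{r\}\cup N(r)$, its root path has no interior node. Otherwise, the path runs from $v$ to the exit of its block, moves to $o_J(v)$, runs to the exit of that node's block, and continues in this way until it reaches $N(r)$ and then $r$. If $x$ is an interior node of this path, at least one of three events holds.

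1. The node $x$ belongs to $C_J(v)$. By Lemma 12, this has probability at most $1/k$.
2. The node $x$ lies in a solid block and is its exit. The $k$ possible exits are distinct, so this has probability at most $1/k$.
3. The node $x$ lies in a solid block $B$ and belongs to $D_B$. By Lemma 11, this has probability at most $(9\ln k+7)/k$.

The sum is $(9\ln k+9)/k$, as claimed.

For large $\kappa$, the largest admissible $k$ is of order $\kappa/\log\kappa$, which gives exposure $O(\log^2\kappa/\kappa)$. For bounded $\kappa\ge2$, this estimate holds trivially with a large enough constant. ∎
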